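\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\hfill$\diamond$}
\newcommand{\pf}{{\bf Proof: }}
\newcommand{\cN}{{\cal N}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cB}{{\cal B}}

\begin{document}

\title{Erd\H{o}s--P\'osa Duality for Majority Polymorphisms \\ and \\
a Packing Dichotomy for List Homomorphisms to Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many nearly disjoint unsatisfiable subinstances certify that a homomorphism
problem is far from satisfiable. We prove a converse for every finite target
$H$ with a majority polymorphism. Every instance either has $k$ unsatisfiable
subinstances, using each constraint at most $c$ times, or can be satisfied after
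deleting $f(k)$ constraints. Here $c$ and $f$ depend only on $H$. When the
polymorphism is conservative, we obtain a similar duality for minimum cost
homomorphisms.

For targets with constants, we show that a near-unanimity polymorphism is
necessary, and we determine which targets with a majority polymorphism allow a
linear $f$. For list homomorphisms and minimum cost homomorphisms to undirected
graphs this gives a dichotomy: the duality holds exactly for the bi-arc graphs.
\end{abstract}

\section{Introduction}

Let $H$ be a digraph, or any finite relational structure. An {\em $H$-instance}
is a finite family of constraints, each asking that a tuple of variables be mapped
into one of the relations of $H$. An {\em obstruction} is a subfamily that cannot
be satisfied. A family of sets has {\em congestion} $c$ if no element lies in more
than $c$ of them; throughout, families may have repeated members. If there are
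$k$ obstructions with congestion $c$, then every mapping violates at least $k/c$
constraints. We say that $H$ has {\em Erd\H{o}s--P\'osa duality} if there are a
constant $c$ and a function $f$ such that, for every $k \geq 1$, every $H$-instance
has either $k$ obstructions with congestion $c$, or a mapping that violates at most
$f(k)$ constraints. It is essential that $c$ depends neither on $k$ nor on the instance.

A {\em polymorphism} of $H$ is an operation on its vertices that preserves its
relations. It is {\em conservative} if it always returns one of its arguments, and
{\em totally symmetric} if its value depends only on the set of its arguments. A
{\em near-unanimity} operation has arity at least three, and returns $a$ whenever
all arguments but at most one equal $a$. In arity three it is called a {\em majority}.
The structure $H$ {\em has constants} if each one-element set is among its relations.

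Hell and Rafiey \cite{hr} proved that the minimum cost homomorphism problem
MinHOM$(H)$ is polynomial for digraphs with an extended Min-Max ordering, and
NP-complete for all other digraphs. With a Min-Max ordering the problem becomes
a minimum cut problem \cite{ghry}, so a high optimum is explained by a large flow.
We ask how far an explanation of this kind survives among the NP-complete cases.
The median of a Min-Max ordering is a conservative majority polymorphism, but
many more digraphs have such a polymorphism; they are characterized in \cite{hrlist}.
The undirected graphs among them (loops allowed) are the {\em bi-arc graphs}
\cite{brewster}, which are also the graphs whose list homomorphism problem is
polynomial, unless P$=$NP \cite{fhh}.

We prove that every finite structure with a majority polymorphism has
Erd\H{o}s--P\'osa duality. If the polymorphism is conservative, the same argument
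gives a packing certificate for high minimum cost. For a structure with constants and
a majority polymorphism, $f$ can be linear if and only if there are totally symmetric
polymorphisms of all arities. For a structure with constants and no near-unanimity
polymorphism, the duality fails. For undirected graphs the answer is complete: the
subgraphs without a list homomorphism to $H$ satisfy the duality, with respect to
vertex deletion, if and only if $H$ is a bi-arc graph. For general structures we do
not decide whether near-unanimity of higher arity suffices. We also make no attempt
to optimize $c$ or $f$, and both are very large.

Dualities of this type begin with the theorem of Erd\H{o}s and P\'osa on cycles
\cite{ep}. For $H=K_2$ the minimal obstructions are the odd cycles, for which Reed
\cite{reed} proved the vertex version with congestion two; congestion one is impossible.
There are broad extensions to cycles in group-labelled graphs \cite{hjw} and to minors
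\cite{paul}. These results have much better congestion than ours, but they concern
obstructions of a prescribed shape. Our obstructions may contain arbitrarily many
branch points and cycles. We are not aware of an earlier packing theorem for all
targets with a majority polymorphism.

The closest work on homomorphisms concerns single obstructions, or approximation.
Dalmau and Krokhin \cite{dk} proved that a majority polymorphism gives bounded
pathwidth duality, and Barto, Kozik and Willard \cite{bkw} extended this to
near-unanimity. Our use of walks, and of induction on list sizes, comes from those
papers. Near-unanimity is necessary for constant factor approximation, unless P$=$NP
\cite{dkm,dhl}. Under the Unique Games Conjecture a majority polymorphism is not
sufficient \cite{dhl}, and the conservative majority case has recently been classified
by Kozik and \v{Z}ivn\'y \cite{kz}. Our duality holds on both sides of that
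classification.

The main difficulty is that a long chain of deductions may rely, at every step, on a
list that was derived elsewhere in the instance. Menger's theorem makes the chains
disjoint, but not the derivations of their lists. We therefore choose in advance a
maximum packing of subinstances, and show that, after a bounded deletion, each use
of a list can be replaced by a walk through members of this packing.

\section{Obstructions}

It is convenient to give each variable its own domain. A {\em majority algebra} is a
finite set with a majority operation. We denote all these operations by $m$, and
apply them to tuples and to assignments coordinatewise. A set, or a relation, is
{\em closed} if $m$ preserves it.

An {\em instance of order $n$} has a finite set of variables $v$, each with a majority
algebra $A_v$ of at most $n$ elements, and two finite families of constraints. A
{\em hard} constraint imposes a closed relation on a tuple of variables. A {\em soft}
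constraint imposes a closed subset of $A_v$ on one variable $v$. A {\em solution}
satisfies all constraints of both kinds. An {\em obstruction} is now a set of soft
constraints that cannot be satisfied together with all the hard constraints. The instance
is {\em totally symmetric} if each $A_v$ also has an idempotent totally symmetric
operation of arity $n^2$, and these operations preserve all constraints.

All our positive results follow from the next theorem.

\begin{theorem}\label{main}
For every $n$ there are a constant $c$ and a function $f$ such that, for every
$k \geq 1$, every instance of order $n$ has either
\begin{enumerate}
\item $k$ obstructions with congestion $c$, or
\item an assignment satisfying all hard constraints, and all but at most $f(k)$ soft
constraints.
\end{enumerate}
For totally symmetric instances, $f$ can be taken linear in $k$.
\end{theorem}

The congestion must depend on $n$. Given $c$, take $N>c$ sequences of Boolean
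variables, each forced to begin with $1$ and end with $0$. In each sequence, let
the consecutive pairs correspond to the sets of $c+1$ sequences that contain it.
For each such set, add a variable that copies its $c+1$ pairs, and a soft constraint
saying that the two bits of each pair are equal. Every obstruction contains all soft
constraints along some sequence, so any $c+1$ obstructions have a common member.
Yet at least $N/(c+1)$ soft constraints must be violated.

Let $X,U$ be subsets of a majority algebra. We say that $X$ {\em absorbs} $U$ if
$m(a,b,c) \in X$ whenever two of $a,b,c$ lie in $X$ and the third lies in $X \cup U$.
Such an $X$ is closed, but need not be a subset of $U$. A one-element set absorbs
every set. The following Helly property is standard.

\begin{lemma}\label{helly}
Let $U$ be closed, and let $X_1,\dots,X_r$ be non-empty subsets of $U$ that absorb
$U$. If they intersect pairwise, then they have a common element.
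\end{lemma}

\pf For $r \geq 3$, choose by induction elements $a_i \in \bigcap_{l \neq i} X_l$,
$i=1,2,3$. Then $m(a_1,a_2,a_3)$ lies in every $X_l$. \qed

In particular, an assignment belongs to a closed set of assignments if, on every pair
of variables, it agrees with some member of that set \cite{bp}.

\section{Packing Walks in Digraphs}

This section involves no algebra. Fix a finite set of {\em resources}. A {\em supply}
is a finite set of {\em items}, each with a family of {\em witnesses}, which are sets
of resources. An item {\em survives} a set $Z$ if it has a witness disjoint from $Z$.
A supply is {\em $d$-greedy} if certain sequences of items, including the empty
sequence, can be declared {\em admissible}, so that for each admissible sequence of
length $k$
\begin{itemize}
\item its terms have witnesses with congestion $d$, and
\item there is a set $Z$ of at most $dk$ resources, such that appending any item
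that survives $Z$ gives an admissible sequence.
\end{itemize}

Our digraphs have {\em free} and {\em paid} vertices. Each paid vertex is
{\em owned} by a resource.

\begin{lemma}\label{greedy}
\begin{enumerate}
\item Any set of items of a $d$-greedy supply has either $k$ witnesses with congestion
$d$, or a set of at most $dk$ resources meeting all its witnesses.
\item A supply whose witnesses have at most one element is $1$-greedy. A $d$-greedy
supply remains so when any items, old or new, are given the empty witness.
\item Suppose each new item is associated with some tuples $(x_1,\dots,x_r)$, where
$x_i$ is an item of a $d_i$-greedy supply. Let its witnesses be the unions
$W_1 \cup \dots \cup W_r$, where $W_i$ is a witness of $x_i$ in such a tuple. The
new supply is $(d_1+\dots+d_r)$-greedy.
\item Suppose the items of a $d$-greedy supply are vertices of a digraph, in which
each resource owns at most $q \geq 1$ vertices. Let a new witness of a vertex $y$
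consist of a witness of an item $x$, together with the owners of the paid vertices on
a directed walk from $x$ to $y$. The new supply is $(d+q)$-greedy.
\end{enumerate}
\end{lemma}

\pf For (1), append items of the given set for as long as possible. For the first
claim in (2), admit the sequences with pairwise disjoint witnesses, and let $Z$ be
their union. For the second claim, allow terms with the empty witness to be inserted
freely. For (3), admit a sequence if associated tuples can be chosen so that each
coordinate is admissible, and take the union of the $r$ sets $Z$.

For (4), admit $y_1,\dots,y_k$ if there is an admissible sequence $x_1,\dots,x_k$,
and there are $k$ directed walks from the $x_i$ to the $y_i$, in some order, with no
paid vertex on two of them. Such a sequence has witnesses with congestion $d+q$.
Let $Z$ be the set belonging to $x_1,\dots,x_k$, and let $S$ be the set of old items
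that survive $Z$. Split each paid vertex into an arc of capacity one, so that walks
start at its tail and end at its head, and give all other arcs infinite capacity. The
$k$ walks, shortened to paths, form an integral flow.

Let $R$ be the set reachable from $S$ in the residual digraph. If $y \in R$, we
augment from some $x \in S$ to $y$, and decompose the new flow. This shows that
$y_1,\dots,y_k,y$ is admissible. All arcs leaving $R$ are saturated and no flow enters
$R$, so at most $k$ arcs leave $R$, and they come from paid vertices. Add their owners
to $Z$. Every vertex that survives the enlarged set lies in $R$. \qed

We also need to pack closed walks. The next two lemmas use known ideas: the
construction of a well-linked set from a bramble \cite{reeddir}, the distinction between
densely and sparsely intersecting linkages \cite{rw,mprs}, and the routing of symmetric
demands through a crossbar \cite{ce}. We prove the form that we need. A
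{\em linkage} is a family of vertex-disjoint directed paths.

\begin{lemma}\label{crossbar}
For every $s \geq 2$ there is a $t$ with the following property. Let $T$ be a set of at
least $t$ vertices of a digraph, such that for all disjoint $T',T'' \subseteq T$ with
$|T'|=|T''| \leq t$ there is a linkage of $|T'|$ paths from $T'$ to $T''$. Then $T$
contains $s$ {\em inputs} and $s$ {\em outputs}, such that every matching of inputs to
outputs is realized by directed walks with congestion two.
\end{lemma}

\pf We consider only paths with both ends in $T$. Suppose there are two linkages of
size $s$, such that each path of the first meets each path of the second. Take the starts
of the first as inputs, and the ends of the second as outputs. Each connection follows
one path of each linkage.

Otherwise, by the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}, independent random
paths from any two linkages of size $b$ meet with probability at most $\varepsilon(b)$,
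where $\varepsilon(b) \to 0$. Choose $b$ with $s^4\varepsilon(b)<1$, then $M$ with
$4s^2b^2\varepsilon(M)<1$, and put $t=bM$. Take disjoint $M$-element sets
$T_1,\dots,T_b \subseteq T$, and concatenate linkages from each $T_i$ to $T_{i+1}$.
We obtain $M$ walks, each with one marked vertex in every $T_i$. Two random walks
among them meet with probability at most $b^2\varepsilon(M)$. Hence there are $2s$
pairwise disjoint ones, $P_1,\dots,P_s,Q_1,\dots,Q_s$.

For each $i,l$, take a linkage of size $b$ from the marked vertices of $P_i$ to those
of $Q_l$, and choose one of its paths at random. With positive probability the $s^2$
chosen paths are pairwise disjoint. Take the starts of the $P_i$ as inputs, and the ends
of the $Q_l$ as outputs. \qed

Suppose that some pairs of free vertices are called {\em demands}. A {\em tour} is a
closed directed walk through both vertices of a demand.

\begin{lemma}\label{tours}
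There is a function $f_0$ such that every digraph with demands has either $k$ tours,
with each paid vertex on at most $40$ of them, or a set of at most $f_0(k)$ paid
vertices meeting all tours.
\end{lemma}

\pf We may assume that every tour has a paid vertex. For a vertex set $S$, let
$\tau(S)$ be the least number of paid vertices meeting all tours inside $S$. Put
$s=8k+1$, take $t$ from Lemma \ref{crossbar}, and let $h=\max(t,8k)$. We claim
that if $K \geq h$ and $\tau(S)>4K$, then either the $k$ tours exist, or $S$ has two
disjoint subsets with $\tau>K$. Repeating this claim yields $k$ disjoint tours, so it
proves the lemma with $f_0(k)=4^kh$.

Suppose $S$ has no two such subsets. If $Z$ consists of at most $h$ paid vertices,
then $\tau(S \setminus Z)>3K$. Some strong component of $S \setminus Z$ has
$\tau>K$. Otherwise a minimal union of components with $\tau>K$ would have
$\tau \leq 2K$, and the remaining components would also have $\tau>K$. This
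{\em large} component is unique, and any two large components intersect.

In the digraph induced by $S$, replace every free vertex by $2h+1$ mutually adjacent
copies. For a set $Z$ of at most $h$ vertices of the new digraph, take the large
component determined by the paid vertices of $Z$, and let $\beta(Z)$ consist of the
copies of its vertices outside $Z$. Then $\beta(Z)$ is a strong component after the
deletion of $Z$, and any two sets $\beta(Z)$ intersect. Let $T$ be a smallest set meeting
all of them; thus $|T|>h$.

At most $|Z|$ vertices of $T$ lie outside $\beta(Z)$. Indeed, each $\beta(Z')$ either
meets $Z$ or is contained in $\beta(Z)$, so $(T \cap \beta(Z)) \cup Z$ also meets every
$\beta(Z')$. By Menger's theorem, $T$ satisfies the hypothesis of Lemma \ref{crossbar}.
Fix its inputs and outputs, and project all walks back to the original digraph.

Let every paid vertex, every input and every output be a separate resource. A witness
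for a demand $(p,q)$ consists of the resources on four directed walks: from $p$ and from
$q$ to inputs, and from outputs to $p$ and to $q$. (Of the inputs and outputs, only the
four chosen ends count.) By Lemma \ref{greedy}, applied also to the reversed digraph,
this supply is $8$-greedy. Consider a set $Z$ of at most $8k$ resources, with paid
vertices $Z_0$. Then $\beta(Z_0)$ contains a demand. Since $s>8k$, it also contains an
input and an output that are not in $Z$. Hence some demand survives $Z$.

We therefore have $k$ witnesses with congestion eight. To close them into tours we need
$2k$ connections from inputs to outputs, with at most $16$ at each input or output.
They split into $16$ matchings, and so can be realized with congestion $32$. \qed

\section{Replacing Lists by Walks}

Fix an instance $I$ of order $n$. A {\em gadget} is an instance $\Omega$ with a map to
$I$. The map takes each variable to a variable with the same algebra, and each constraint
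to a constraint of the same kind, with the same relation, on the image variables. The
{\em support} of $\Omega$ is the image of its set of soft constraints. If $\Omega$ has no
solution, its support is an obstruction. A {\em subgadget} is obtained by deleting any
set of soft constraints. We write $\Omega(x)$ and $\Omega(x,y)$ for the projections of
the set of solutions, and call $\Omega(x)$ the {\em list} of $\Omega$ at $x$. For a binary
relation $R$, we put $X+R=\{b : (a,b) \in R \mbox{ for some } a \in X\}$.

An {\em atom} is a gadget with a distinguished variable, its {\em base}. A {\em network}
is a finite family of atoms, and its congestion is that of their supports. There are two
kinds of {\em steps}, each leading from the image of a variable $x$ to the image of a
variable $y$.
\begin{itemize}
\item A {\em free step} has the relation $\Omega(x,y)$, for any gadget $\Omega$ without
soft constraints.
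\item A {\em step through an atom} $\Omega$ of the network, with base $b$, has the
relation $\Omega(x,b) \circ \Omega(b,y)$.
\end{itemize}
A {\em walk} is a possibly empty sequence of consecutive steps. We identify it with the
composition of their relations, which is closed. Walks can be reversed. By gluing copies
of gadgets end to end, we obtain a gadget that has exactly the relation of the walk
between its two ends.

A {\em literal} is a pair $(v,X)$, where $v$ is a variable of $I$ and $X \subseteq A_v$.
The {\em digraph of a network} has the literals as its free vertices. An atom $\Omega$
with base $b$ owns the paid vertices $(\Omega,X)$, $X \subseteq A_b$; there are at most
$2^n$ of these. A free step $r$ from $u$ to $v$ gives the arcs from $(u,X)$ to $(v,X+r)$.
A variable $x$ of $\Omega$ with image $v$ gives the arcs from $(v,X)$ to
$(\Omega,X+\Omega(x,b))$, and from $(\Omega,X)$ to $(v,X+\Omega(b,x))$. Thus a
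walk $r$ from $u$ to $v$ corresponds to a directed walk from $(u,X)$ to $(v,X+r)$.

A {\em list supply} over a network has literals as items and atoms as resources, and
satisfies one further condition. For each witness $W$ of $(v,U)$ there is a gadget whose
list, at some variable with image $v$, is exactly $U$, and whose support is contained in
the union of the supports of the atoms in $W$. By gluing gadgets, we see that this
condition is kept when we extend along walks as in Lemma \ref{greedy}(4), and when we
intersect literals at one variable as in Lemma \ref{greedy}(3).

We use the same letter for a soft constraint and for its variable. The {\em signature}
of a soft constraint $z$ in a gadget $\Omega$ consists of its image in $I$, together with
the set of relations
$$\{\, \Omega(z,z') \circ \Omega(z',z) \ : \ z' \mbox{ is a soft constraint of } \Omega \,\}.$$
The number of signatures with a given image is bounded in terms of $n$. Let $\cP$ be a
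network in which every base carries a soft constraint. A gadget is {\em $\cP$-clean} if
each of its subgadgets that has a soft constraint shares a signature with some atom of
$\cP$. Here signatures are computed in the subgadget.

\begin{lemma}\label{clean}
Let $\cL$ be a $d$-greedy list supply over a network $\cN$ of congestion $\gamma$.
There is a network $\cP$, of congestion bounded in terms of $n,d,\gamma$, with the
following property. For every set $Z$ of atoms there is a set $Z' \subseteq \cN$ with
$|Z'| \leq d(|Z|+1)$, such that for each item $(v,U)$ surviving $Z'$, some
$(\cP \setminus Z)$-clean gadget has list $U$ at a variable with image $v$.
\end{lemma}

\pf Let $\cP$ be a largest family of gadgets, each with a soft constraint, such that
every signature occurs in at most $d\gamma$ of them. It exists because there are finitely
many signatures. Base each member at one of its soft constraints.

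Call an item bad if it has no $(\cP \setminus Z)$-clean gadget as required. Suppose the
bad items have $|Z|+1$ witnesses with congestion $d$. The gadgets of these witnesses are
not clean. So each has a subgadget with a soft constraint, but with no signature that
occurs in $\cP \setminus Z$. The supports of these subgadgets have congestion $d\gamma$.
Adding them to $\cP \setminus Z$ contradicts the choice of $\cP$. Now Lemma
\ref{greedy}(1) gives $Z'$. \qed

In the rest of this section we show that the list of a clean gadget can be replaced by a
walk. Let $Q$ be a closed set of solutions of a gadget, with projections $Q(x)$. A
{\em $Q$-polynomial} is a unary operation built from $m$, using members of $Q$ as
constants. It acts on each $A_x$, and it maps the solutions of any subgadget to solutions
of that subgadget.

\begin{lemma}\label{collapse}
Let $D$ be a non-empty subset of $Q$ that absorbs $Q$, and let $\rho \in Q$. There is a
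$Q$-polynomial $e$ that maps all of $D$ to one member of $D$, and that preserves every
set $X \subseteq A_x$ which either contains $\rho(x)$ and absorbs $D(x)$, or contains
$D(x)$ and absorbs $\{\rho(x)\}$.
\end{lemma}

\pf For $\tau,\tau' \in D$, let $\mu=m(\tau,\tau',\rho) \in D$, and consider
$$\sigma \ \mapsto \ m\big(m(\tau,\sigma,\rho),\, m(\sigma,\tau',\rho),\, \mu\big).$$
This polynomial preserves $D$ and all the sets $X$ in the statement, and it sends both
$\tau$ and $\tau'$ to $\mu$. Compose such polynomials until the image of $D$ has one
member. \qed

By a walk from $x$ to $y$, for variables of a gadget, we mean a walk between their
images. It {\em respects} $Q$ if it contains $(\sigma(x),\sigma(y))$ for each
$\sigma \in Q$. For such a walk $r$, a solution $\sigma \in Q$, and a $Q$-polynomial $g$,
each of the following properties passes from $X$ to $X+r$: containing the value of
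$\sigma$, absorbing the value of $\sigma$, and being preserved by $g$. We shall use this
without comment.

\begin{lemma}\label{core}
Let $\Omega$ be a $\cP$-clean gadget, $Q$ a closed set of its solutions, and $g$ a
$Q$-polynomial that maps all solutions of $\Omega$ into $Q$. Let $o \in Q$, let $x,y$ be
variables, and let $X \subseteq A_x$, $C \subseteq A_y$. Suppose that
\begin{itemize}
\item $g$ fixes $o(x)$ and preserves $X$ and $C$,
\item $X$ meets $Q(x)$, absorbs $\{o(x)\}$, and does not contain $o(x)$, and
\item $C$ contains $o(y)$ and absorbs $Q(y)$.
\end{itemize}
Then there is a walk $r$ in $\cP$, respecting $Q$, such that either
\begin{enumerate}
\item[(A)] $r$ goes from $x$ to $y$, and $(X+r) \cap C=\emptyset$, or
\item[(B)] $r$ goes from $x$ to $x$, $o(x) \notin X+r$, and some $\sigma \in Q$ has
$\sigma(x) \in X+r$ and $\sigma(y) \in C$.
\end{enumerate}
\end{lemma}

\pf Call a walk $r$ from $x$ to $x$ {\em safe} if it respects $Q$ and $o(x) \notin X+r$.
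Then $X+r$ contains $X \cap Q(x)$ and again satisfies the hypotheses, and it suffices to
prove the lemma for $X+r$.

We use induction on the number of soft constraints. If there are none, take the free
step $\Omega(x,y)$. Either (A) holds, or a solution $\sigma$ has $\sigma(x) \in X$ and
$\sigma(y) \in C$. In the latter case $g(\sigma)$ gives (B), with the empty walk.

Otherwise, let $z$ be a soft constraint whose signature occurs in $\cP$. We treat three
cases of increasing generality. A {\em full} application of the induction hypothesis
means one to $\Omega-z$, with the set of all its solutions in place of $Q$, and the
identity in place of $g$.

\noindent
{\bf Case 1.} Suppose $x=y=z$.

By the choice of $z$, some step $r$ through an atom of $\cP$ has the relation
$\Omega(z,z') \circ \Omega(z',z)$, for a soft constraint $z'$ of $\Omega$. It respects $Q$,
and $X+r \subseteq \Omega(z)$. Suppose $r$ is safe. If (A) fails, then some solution
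$\sigma$ has $\sigma(z) \in (X+r) \cap C$, and $g(\sigma)$ gives (B).

If $r$ is not safe, there are solutions $\tau,\tau_0$ with $\tau(z) \in X$,
$\tau_0(z)=o(z)$, and $\tau(z')=\tau_0(z')$. After applying $g$, we may assume that both
lie in $Q$. For a solution $\sigma$ of $\Omega-z'$, the assignment
$m(\tau_0,\sigma,\tau)$ has the value $\tau(z')$ at $z'$, and so solves $\Omega$. Thus
$g'(\sigma)=g(m(\tau_0,\sigma,\tau))$ maps all solutions of $\Omega-z'$ into $Q$. It
fixes $o(z)$ and preserves $X$ and $C$. We apply induction to $\Omega-z'$, with $Q$ and
$g'$.

\noindent
{\bf Case 2.} Suppose $x=z$.

Replacing $g$ by a power, we may assume $g \circ g=g$. Following a safe walk, we may
assume that no safe walk enlarges $X \cap Q(z)$. We may also assume that no
$\sigma \in Q$ has $\sigma(z) \in X$ and $\sigma(y) \in C$, since otherwise (B) holds.

We claim that for each $a \in X \cap Q(z)$ there is a walk $r_a$ from $y$ to $z$,
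respecting $Q$, with $a \notin C+r_a$. Let $a'=g(a) \in X \cap Q(z)$. Apply Lemma
\ref{collapse} to $D=\{\sigma \in Q : \sigma(z)=a'\}$ and $\rho=o$, obtaining $e$ with
$e(D)=\{\delta\}$. Then $\delta(y) \notin C$, and $e \circ g$ preserves $C$. Every solution
of $\Omega-z$ with the value $a'$ at $z$ solves $\Omega$, and is mapped to $\delta$ by
$e \circ g$.

Make a full application with $(y,z,\delta,C,\{a'\})$ in place of $(x,y,o,X,C)$. In outcome
(B), the set $C+r$ would contain $\sigma(y)$ for a solution with $\sigma(z)=a'$. Being
preserved by $e \circ g$, it would contain $\delta(y)$, which (B) forbids. So (A) holds,
and $a' \notin C+r_a$. Since $g$ preserves $C+r_a$, also $a \notin C+r_a$. This proves
the claim.

Each set $C_a=C+r_a$ contains $o(z)$, absorbs $Q(z)$, and is preserved by $g$. Some
$C_a$ is disjoint from $X \cap Q(z)$. Otherwise, choose an element of
$C_a \cap X \cap Q(z)$ for each $a$, and combine all of them by the binary operation
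$m(o(z),\cdot,\cdot)$. The result $b$ lies in $X \cap Q(z)$ and in every $C_a$, contrary to
$b \notin C_b$.

Apply Case 1 to $X$ and this $C_a$. Outcome (B) would enlarge $X \cap Q(z)$. So we
obtain a walk $r$ with $(X+r) \cap C_a=\emptyset$, and $r$ followed by the reverse of
$r_a$ satisfies (A).

\noindent
{\bf Case 3.} Suppose $x$ is arbitrary.

The set $D=\{\sigma \in Q : \sigma(x)=o(x), \ \sigma(y) \in C\}$ contains $o$, absorbs $Q$,
and is preserved by $g$. Apply Lemma \ref{collapse} with any $\rho \in Q$ such that
$\rho(x) \in X$. The resulting $e$ preserves $X$ and $C$. Replace $g$ by $e \circ g$, and
$o$ by the member of $e(D)$. The value $o(x)$ is unchanged, the hypotheses still hold,
and now $g(D)=\{o\}$.

Make a full application with $(x,z,o,X,\{o(z)\})$. Suppose it has outcome (B). After a
safe walk we may then assume that a solution $\tau$ of $\Omega-z$ has $\tau(x) \in X$ and
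$\tau(z)=o(z)$. It solves $\Omega$, and after applying $g$ we may assume $\tau \in Q$.
Then $g'(\sigma)=g(m(o,\sigma,\tau))$ maps all solutions of $\Omega-z$ into $Q$, fixes $o$,
and preserves $X$ and $C$. We apply induction to $\Omega-z$, with $Q$ and $g'$.

In outcome (A), a walk takes $X$ to a set $X_1$ at $z$ with $o(z) \notin X_1$. Apply
Case 2 to $X_1$ and $C$. If it gives (A), we are done. Otherwise we reach a set $X_2$ at
$z$ with $o(z) \notin X_2$, and some $\sigma \in Q$ has $\sigma(z) \in X_2$ and
$\sigma(y) \in C$.

Finally, apply Case 2 to $X_2$ and the set $\{o(x)\}$ at $x$. If it gives (A), we have
returned to $x$ with a set that contains $\sigma(x)$ but not $o(x)$, so (B) holds for
$X$. Otherwise we reach a set $X_3$ at $z$ with $o(z) \notin X_3$, containing
$\sigma(z)$ and $\sigma'(z)$, for some $\sigma' \in Q$ with $\sigma'(x)=o(x)$. Then
$m(o,\sigma,\sigma')$ lies in $D$, and its value at $z$ lies in $X_3$. Applying $g$ gives
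$o(z) \in X_3$, a contradiction. \qed

\begin{corollary}\label{bypass}
Let $U$ be the list of a $\cP$-clean gadget at $x$. Suppose that each of $X$ and $C$
absorbs $U$ and meets $U$, and that $X \cap C \cap U=\emptyset$. Then there is a walk
$r$ in $\cP$ from $x$ to $x$, containing $(a,a)$ for each $a \in U$, such that
$(X+r) \cap C=\emptyset$.
\end{corollary}

\pf Let $Q$ be the set of all solutions, and $D=\{\sigma \in Q : \sigma(x) \in C\}$. Lemma
\ref{collapse}, with $\rho(x) \in X$, gives a polynomial $e$ that preserves $X$ and has
$e(D)=\{o\}$ for some $o \in D$. Apply Lemma \ref{core} with $y=x$ and with $g$ the
identity. Since $e$ preserves $X+r$, outcome (B) is impossible. \qed

\section{The Induction}

We assign values first to the variables that have short lists. The following statement
allows us to do this one list size at a time.

\begin{theorem}\label{stages}
For all $n,j,d,\gamma$ there are $c$ and $f$ with the following property. Let $I$ be an
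instance of order $n$, let $\cN$ be a network of congestion $\gamma$, and let $\cL$ be a
$d$-greedy list supply over $\cN$ whose lists have at most $j$ elements. For each
$k \geq 1$, either $I$ has $k$ obstructions with congestion $c$, or there are a set $Z$ of
at most $f(k)$ atoms and a partial assignment $\varphi$ such that
\begin{enumerate}
\item[(a)] if an item $(v,U)$ survives $Z$, then $\varphi(v)$ is defined and lies in $U$, and
\item[(b)] if $\varphi(u),\varphi(v)$ are defined, then every walk in $\cN \setminus Z$ from
$u$ to $v$ contains $(\varphi(u),\varphi(v))$.
\end{enumerate}
For totally symmetric instances, $f$ can be taken linear.
\end{theorem}

\pf We use induction on $j$, for all $d,\gamma$ at once. If $j=0$, all lists are empty, so
every witness yields an obstruction. Lemma \ref{greedy}(1) gives the result, with
$c=d\gamma$ and $f(k)=dk$. Now let $j \geq 1$.

{\bf We first construct a supply of shorter lists.}

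Take $\cP$ from Lemma \ref{clean}, and let $\cN_1=\cN \cup \cP$. In the digraph of
$\cN_1$, let the demands be the pairs of literals $(v,Y),(v,Y')$ with
$Y \cap Y'=\emptyset$. A tour of this demand contains a walk $r$ from $v$ to $v$ with
$Y+r=Y'$. Identify the two ends of the gadget of $r$, and make this variable the base.
The list at the base is disjoint from $Y$. So the step from the base to itself maps $Y$ to
the empty set. If the tour has no paid vertex, the same relation is a free step.

Choose a largest family of tours, each with a paid vertex, such that no paid vertex lies
on more than $40$ of them. Let $\cC$ be the family of the atoms just described, one for
each chosen tour, and let $\cN_2=\cN_1 \cup \cC$. The congestion of $\cN_2$ is bounded
in terms of $n,d,\gamma$.

Add to $\cL$ all literals $(v,A_v)$, with the empty witness. Extend along the walks of
$\cN_2$, form the intersections of $n$ literals at a common variable, and keep those
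with fewer than $j$ elements. By Lemma \ref{greedy}, the result is a $d'$-greedy list
supply, with $d'$ bounded in terms of $n,d$. Apply the induction hypothesis to it. We may
assume that we obtain $Z \subseteq \cN_2$ and $\varphi$.

For a variable $v$, let $U_v$ be the intersection of all sets $U+r$, where $r$ is a walk
in $\cN_2 \setminus Z$ from some $u$ to $v$, and either $U=A_u$, or $(u,U)$ is an item of
$\cL$ that survives $Z$. At most $n$ of these sets already have the intersection $U_v$.
Call $v$ {\em fixed} if $|U_v|<j$. For such $v$, (a) gives $\varphi(v) \in U_v$. We
restrict $\varphi$ to the fixed variables.

{\bf We next enlarge the set $Z$.}

Call a literal $(v,Y)$ {\em refuted} if $Y+r=\emptyset$ for some walk $r$ in
$\cN_2 \setminus Z$. Consider the digraph of $\cN_1 \setminus Z$. If one literal in a
strong component is refuted, then so are all the others. Let $S$ be the union of the
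strong components with no refuted literal. Every tour inside $S$ has a paid vertex.

At most $(1+40 \cdot 2^n)|Z|$ of the chosen tours have their atom in $Z$, or pass through
a vertex owned by an atom of $Z$. Each of the others contains a refuted literal, and
hence is disjoint from $S$. By the maximality of the chosen family, $S$ does not contain
more than $(1+40 \cdot 2^n)|Z|$ tours with congestion $40$ on the paid vertices. So Lemma
\ref{tours} gives a set $Z_1$ of atoms, of size bounded in terms of $n$ and $|Z|$, such
that
\begin{equation}\label{ref}
\mbox{all literals on tours in the digraph of } \cN_1 \setminus (Z \cup Z_1) \mbox{ are refuted.}
\end{equation}
Apply Lemma \ref{clean} to $Z \cup Z_1$, obtaining $Z_2$, and put
$Z^*=Z \cup Z_1 \cup Z_2$. We shall extend $\varphi$ so that (a) and (b) hold for
$\cN$, $\cL$ and $Z^*$.

Call $v$ a {\em hub} if it is not fixed and some item $(v,U)$ of $\cL$ survives $Z^*$.
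Then $U_v \subseteq U$ and $|U| \leq j$, so $U=U_v$. Thus $U_v$ is the list of a
$(\cP \setminus (Z \cup Z_1))$-clean gadget. By the definition of the sets $U_v$, every
walk $r$ in $\cN_2 \setminus Z$ from a hub $u$ to any variable $v$ satisfies
\begin{equation}\label{total}
U_v \subseteq U_u+r \qquad \mbox{and} \qquad U_u \subseteq A_v+r^{-1}.
\end{equation}
In particular, a literal at a hub $u$ that meets $U_u$ is not refuted.

A {\em route} is a sequence of consecutive walks in $\cN \setminus Z^*$, each joining two
hubs. Its relation is their composition, with the value at each of these hubs $v$
restricted to $U_v$. By (\ref{total}), a route from $u$ to $v$ is a closed relation with
projections $U_u$ and $U_v$. Routes can be replaced by walks, in the following sense.

\medskip \noindent
$(*)$ {\em Let $p$ be a route from $u$ to $v$. Let $X$ absorb and meet $U_u$, let $C$
absorb and meet $U_v$, and suppose $(X+p) \cap C=\emptyset$. Then some walk
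$r \supseteq p$ in $\cN_1 \setminus (Z \cup Z_1)$ has $(X+r) \cap C=\emptyset$.}
\medskip

For the empty route, whose relation is equality on $U_u$, this is Corollary \ref{bypass}.
Otherwise let $p$ consist of a walk $r_1$ to a hub $u'$, followed by a route $p'$. The set
$C_0=C+(p')^{-1}+r_1^{-1}$ absorbs and meets $U_u$, and
$X \cap C_0 \cap U_u=\emptyset$. Corollary \ref{bypass} gives a walk $r_0$ with
$(X+r_0) \cap C_0=\emptyset$. Then $X'=X+r_0+r_1$ absorbs and meets $U_{u'}$, and
$(X'+p') \cap C=\emptyset$. So $(*)$ follows by induction on the length of the route.

{\bf We now assign values to the hubs.}

Consider families of literals $(v,B)$, where $v$ is a hub and $B$ is a non-empty subset of
$U_v$ that absorbs $U_v$. Such a family is {\em consistent} if $B+p$ meets $B'$ for all
members $(u,B),(v,B')$, not necessarily distinct, and all routes $p$ from $u$ to $v$.
The argument below, which restricts to absorbing sets until a closed walk prevents it,
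follows Barto and Kozik \cite{bk}; the use of disjoint sets on that walk is as in Brady's
weak consistency \cite{brady}.

Let $w$ be fixed, and let $r$ be a walk in $\cN \setminus Z^*$ from $w$ to a hub $v$.
By (\ref{total}), the set $\{\varphi(w)\}+r$ absorbs and meets $U_v$. Let $\cB_0$ consist
of all the literals $(v,(\{\varphi(w)\}+r) \cap U_v)$. This family is consistent. Otherwise
$(*)$ would give a walk in $\cN_1 \setminus Z$ between two fixed variables that violates
(b).

Extend $\cB_0$ to a maximal consistent family $\cB$. It contains each $(v,U_v)$. It also
contains the image of any member under any route, since adding this image keeps the
family consistent. Let $N_v$ be the intersection of the members at $v$. By Lemma
\ref{helly}, $N_v \neq \emptyset$. Moreover,
\begin{equation}\label{arc}
\{a\}+p \mbox{ meets } N_v, \mbox{ for every route } p \mbox{ from } u \mbox{ to } v
\mbox{ and every } a \in N_u.
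\end{equation}
Indeed, $a \in B+p^{-1}$ for each member $(v,B)$. So $\{a\}+p$ meets each such $B$, and
Lemma \ref{helly} applies.

We claim that $|N_v|=1$. Suppose not. Call a set $Y \subseteq A_v$ {\em splitting} if it
absorbs $U_v$ and meets $N_v$, but does not contain $N_v$. Any one-element subset of
$N_v$ is splitting. For a splitting set $Y$, the literal $(v,Y \cap U_v)$ is not in $\cB$.
However, it meets the image of every member of $\cB$ under every route to $v$. By
maximality, it is inconsistent with itself: there is a route $p$ from $v$ to $v$ with
$(Y+p) \cap Y=\emptyset$. By $(*)$, some walk $r \supseteq p$ in
$\cN_1 \setminus (Z \cup Z_1)$ takes $Y$ to a set $Y'$ disjoint from $Y$. The set $Y'$
absorbs $U_v$, and it meets $N_v$ by (\ref{arc}). So it is again splitting.Repeating this step, we eventually meet some set for the second time. The walks between
its two occurrences form a tour. By (\ref{ref}), the splitting sets on this tour are
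refuted, although they meet $U_v$. This contradiction proves the claim.

For each hub $v$, let $\varphi(v)$ be the element of $N_v$. A variable with an item
surviving $Z^*$ is fixed or is a hub, and in both cases $\varphi(v) \in U_v$. This gives (a).
Property (b) holds between fixed variables by induction, between a fixed variable and a
hub because $\cB_0 \subseteq \cB$, and between hubs by (\ref{arc}).

{\bf Finally, suppose that $I$ is totally symmetric.}

In this case we take $\cC=Z_1=\emptyset$, so that $|Z^*| \leq |Z|+d(|Z|+1)$ and the
bound remains linear. We let $\cB$ consist only of the literals $(v,U_v)$ and the images of
the members of $\cB_0$ under routes. As before, $N_v \neq \emptyset$ and (\ref{arc})
holds. All walks, all the sets $U_v$, and hence all the sets $N_v$, are preserved by the
idempotent totally symmetric operations. Let $\varphi(v)$ be the value of the operation on
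the set $N_v$. A walk between hubs $u,v$, restricted to $N_u \times N_v$, has at most
$n^2$ pairs, and has projections $N_u$ and $N_v$. Applying the operations to these pairs
gives (b). The other conditions follow as above. \qed

We can now give the {\bf proof of Theorem \ref{main}}.

For each soft constraint $z$, form an atom with base $z$ from all variables, all hard
constraints, and $z$. This network has congestion one. Apply Theorem \ref{stages} with
$j=n$, to the literals $(v,A_v)$ with the empty witness. If there are no $k$ obstructions
with congestion $c$, we obtain a total assignment $\varphi$. By (b) for the free steps,
$\varphi$ agrees on each pair of variables with a solution of the hard constraints. So it
satisfies the hard constraints, by the remark after Lemma \ref{helly}. By (b) for the step
from a base to itself, it satisfies each soft constraint whose atom is not in $Z$. \qed

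\section{Homomorphism Problems}

We return to a fixed finite relational structure $H$. This section proves the positive
claims in the next three theorems; the negative claims are proved in the last section.

\begin{theorem}\label{csp}
\begin{enumerate}
\item If $H$ has a majority polymorphism, then it has Erd\H{o}s--P\'osa duality.
\item If $H$ has constants and a majority polymorphism, then the duality holds with a
linear $f$ if and only if $H$ has totally symmetric polymorphisms of all arities.
\item If $H$ has constants and no near-unanimity polymorphism, then it does not have
Erd\H{o}s--P\'osa duality.
\end{enumerate}
\end{theorem}

\pf For each constraint $R(v_1,\dots,v_r)$, introduce a variable with domain $V(H)^r$.
Use hard constraints to equate its coordinates with $v_1,\dots,v_r$, and impose $R$ on it
as a soft constraint. Theorem \ref{main} now gives (1), and the sufficiency in (2), since
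constants make all polymorphisms idempotent. \qed

An instance of MinHOM$(H)$ is a structure $G$ with costs
$w(v,a) \in \{0,1,\dots,\infty\}$, for $v \in V(G)$ and $a \in V(H)$. A homomorphism
$\varphi$ of $G$ to $H$ costs $\sum_v w(v,\varphi(v))$. A {\em blocker} is a set of pairs
$(v,a)$, such that each homomorphism has $\varphi(v)=a$ for at least one of them. Suppose
there are $k$ blockers, with each pair $(v,a)$ in at most $c \cdot w(v,a)$ of them. Then
the minimum cost is at least $k/c$. We say that $H$ has {\em cost duality} if, for some
$c$ and $f$ and all $k$, every instance has either $k$ such blockers, or a homomorphism
of cost at most $f(k)$.

\begin{theorem}\label{cost}
If $H$ has a conservative majority polymorphism, then it has cost duality. If $H$ has no
conservative near-unanimity polymorphism, then it does not.
\end{theorem}

\pf Let the hard constraints describe the homomorphisms. Impose $v \neq a$ as a hard
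constraint if $w(v,a)=\infty$, and as $w(v,a)$ soft constraints otherwise. All these
constraints are closed, since the majority is conservative. The pairs of an obstruction,
together with all pairs of infinite cost, form a blocker. Apply Theorem \ref{main}. \qed

Now let $H$ be a graph, possibly with loops, and let $G$ be a graph with lists
$L(v) \subseteq V(H)$. A {\em list homomorphism} is a homomorphism that maps each $v$
into $L(v)$. We say that $H$ has {\em vertex duality} if, for some $c$ and $f$ and all $k$,
every such $G$ has one of the following: $k$ subgraphs without a list homomorphism,
whose vertex sets have congestion $c$, or a set of at most $f(k)$ vertices whose deletion
leaves a graph with a list homomorphism.

\begin{theorem}\label{graphs}
For a graph $H$, the following are equivalent.
\begin{enumerate}
\item $H$ is a bi-arc graph.
\item $H$ has cost duality.
\item $H$ has vertex duality.
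\end{enumerate}
\end{theorem}

\pf A bi-arc graph has a conservative majority polymorphism $m$, and no other graph has
a conservative near-unanimity polymorphism \cite{brewster}. So (1) and (2) are equivalent
by Theorem \ref{cost}. We show that (1) implies (3).

A triple containing an isolated vertex is isolated in $H^3$, so we may change $m$ on such
triples. We may therefore assume that $m$ returns a non-isolated vertex whenever two of
its arguments are non-isolated. Then each neighbourhood $N(a)$ absorbs $V(H)$. Indeed,
suppose two arguments lie in $N(a)$. If the third is isolated, the result is one of these two.
If the third has a neighbour $a'$, the result is adjacent to the majority of $a,a,a'$, which
is $a$.

Add a vertex $*$, adjacent to itself and to every vertex. Extend $m$ by the majority
identities, and let it return $*$ on three distinct arguments that include $*$. To see that
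this is a polymorphism, take three edges and suppose that neither result is $*$. If $*$
occurs on one side, then the other two vertices on that side are equal, say to $a$. If $*$
also occurs on the other side, the result is one of the three edges. If it does not, we use
the fact that $N(a)$ absorbs $V(H)$.

Let the hard constraints describe the homomorphisms of $G$ to the extended graph, and
let the soft constraints be the lists $L(v)$. An obstruction is now a set of vertices that
induces a subgraph with no list homomorphism to $H$. Apply Theorem \ref{main}. \qed

\section{The Negative Claims}

A {\em cube operation} is an operation $F$ satisfying a system of identities of the form
$F(y_1,\dots,y_r)=x$, with each $y_l \in \{x,y\}$, such that every position holds $y$ in at
least one identity. We use the following known facts about a finite idempotent algebra
with a cube term but no near-unanimity term. Its variety is congruence modular, and not
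congruence distributive \cite{bimmvw}. Hence it is not congruence meet-semidistributive.
It follows that some subalgebra $B$ has a quotient which is a non-zero vector space $V$
over a prime field $\mathbb{F}_p$, on which every operation has the form
$\sum_l \lambda_l x_l$, for linear maps $\lambda_l$ that sum to the identity
\cite{hm,szendrei,valeriote}.

\begin{lemma}\label{dense}
Let $H$ have constants and no near-unanimity polymorphism. There is an $\eta>0$ with the
following property. For each $t \geq 2$ there is a system of hard constraints from $H$, and
of soft constraints $v=a$ on distinct variables, such that
\begin{itemize}
\item the hard constraints are satisfiable, but each of their solutions violates at least $t$
soft constraints, and
\item each obstruction contains at least an $\eta$ fraction of the soft constraints.
\end{itemize}
\end{lemma}

\pf {\bf Case 1.} Suppose $H$ has no cube polymorphism.

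Let the hard constraints say that $F$ is a polymorphism whose arguments are indexed by
the $t$-element subsets $J$ of $\{1,\dots,2t\}$. For each $i \leq 2t$ and each pair
$a \neq b$, impose the soft constraint that $F$ returns $a$ on the tuple with $a$ in the
positions $J \ni i$, and $b$ elsewhere. The projection onto $J$ satisfies all soft constraints
with $i \in J$. So each obstruction involves more than $t$ indices $i$. If $F$ violated fewer
than $t$ soft constraints, it would satisfy all those of more than $t$ indices. No $J$
contains all these indices, so $F$ would be a cube operation. We may take
$\eta=1/(2|V(H)|^2)$.

\noindent
{\bf Case 2.} Suppose $H$ has a cube polymorphism.

Take $B$ and $V$ as above, for the algebra of polymorphisms. Fix a non-zero
$u_0 \in \mathbb{F}_p^l$, and choose $N=16pl$ independent random vectors
$u_1,\dots,u_N \in \mathbb{F}_p^l$. By Hoeffding's inequality, the probability that some
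non-zero linear form is non-zero on fewer than $N/4$ of them is at most $p^le^{-N/8}$. The
probability that $u_0$ lies in the span of some $t$ of them is at most $N^tp^{t-l}$. For
large $l$ we can avoid both events.

Fix a non-zero $\alpha \in V$, and write $\bar{x}$ for the image in $V$ of $x \in B$. The
relation
$$\{\, (x_1,\dots,x_N) \in B^N \ : \ \textstyle\sum_i u_i \otimes \bar{x}_i=u_0 \otimes \alpha \,\}$$
is non-empty, has no two identical coordinates, and is preserved by all polymorphisms. It
can therefore be defined by hard constraints from $H$, using auxiliary variables. Choose
$a \in B$ with $\bar{a}=0$, and impose the soft constraints $x_i=a$. The soft constraints
outside a set $S$ of indices can be satisfied if and only if $u_0$ is in the span of the
$u_i$, $i \in S$. So more than $t$ of them must be violated. Moreover, each obstruction
contains all indices at which some non-zero linear form is non-zero, and so we may take
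$\eta=1/4$. \qed

The systems of Lemma \ref{dense} have at most $c/\eta$ obstructions with congestion $c$,
for every $t$. Repeating each hard constraint $t$ times gives $H$-instances that prove
Theorem \ref{csp}(3). For Theorem \ref{cost}, apply the lemma to $H$ with all unary
relations added. Express the hard unary constraints by infinite costs, and each soft
constraint $v=a$ by adding cost one to each pair $(v,b)$, $b \neq a$. A blocker without
pairs of cost zero must then contain a pair of cost one from every member of some
obstruction. So a packing has at most $c|V(H)|/\eta$ blockers.

We next prove the necessity in {\bf Theorem \ref{csp}(2)}, by the usual construction of
sparse instances \cite{fv}.

Suppose $H$ lacks a totally symmetric polymorphism of some arity. Then there is an
unsatisfiable instance $J$ such that every instance that maps to $J$, and whose incidence
graph is a forest, is satisfiable \cite{fv,dp}. Replace each variable of $J$ by $N$ copies.
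Replace each constraint by $KN$ constraints, on independently chosen random copies of its
variables. Given any assignment, the most frequent values on the sets of copies violate a
constraint of $J$, say of arity $r$. Each replacement of that constraint is then violated
with probability at least $|V(H)|^{-r}$. For a sufficiently large constant $K$, the Chernoff
bound and a union bound show that, with high probability, every assignment violates at
least $N$ constraints.

For fixed $l$, the expected number of incidence cycles with at most $l$ constraints is
bounded. Delete a constraint from each. For large $N$ we obtain an instance in which every
assignment violates at least $N/2$ constraints, and every obstruction has more than $l$
constraints. It has at most $cKN|J|/l$ obstructions with congestion $c$, where $|J|$ is the
number of constraints of $J$. As $l$ is arbitrary, $f$ cannot be linear. \qed

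It remains to prove that (3) implies (1) in {\bf Theorem \ref{graphs}}.

If $H$ is not a bi-arc graph, then its algebra of conservative polymorphisms has no Taylor
term \cite{eklt}. Equivalently, there are vertices $a \neq b$ such that every conservative
polymorphism is a projection on $\{a,b\}$. There is a vertex $a' \in N(a) \setminus N(b)$.
Otherwise the binary operation that returns $b$ on $(a,b)$, and its first argument
elsewhere, would be a conservative polymorphism that is not a projection on $\{a,b\}$.

Take the power of $H$ whose coordinates are the $t$-element subsets $J$ of
$\{1,\dots,2t\}$, and give each tuple the list of its own entries. Its list homomorphisms are
the conservative polymorphisms. (Its loops may be omitted, since the lists enforce them.)
Let $v_i$ be the tuple with $a$ in the positions $J \ni i$, and $b$ elsewhere. Every list
homomorphism maps exactly $t$ of the $v_i$ to $a$, and any $t$ of them are possible.
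Attach to each $v_i$ a pendant vertex with list $\{a'\}$, and then replace each vertex of
the power by $t$ twins.

The deletion of fewer than $t$ vertices leaves a copy of the power, with more than $t$ of
the attached vertices; this graph has no list homomorphism. On the other hand, every
subgraph without a list homomorphism contains more than $t$ of the $2t$ attached vertices.
So fewer than $2c$ such subgraphs can have congestion $c$, whatever the value of $t$. \qed

\end{document}
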